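\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\Com}{\operatorname{Com}}

\title{On the Uniqueness of Revision with Belief Algebras:\\ A Short Proof from the Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A belief algebra records which sets of possible worlds an agent finds more plausible than which others. Meng, Long, Sioutis and Zhou showed that, over a finite set of worlds, six postulates determine the result of revising one belief algebra by another. Their proof imports a structure theory of belief algebras and passes through a second revision problem, posed for total preorders. We give a short proof that starts from the axioms and quotes no earlier result. The structure that is needed follows from one observation: in any nonempty set of worlds, those that lose no comparison inside the set are jointly preferred to the rest. Each postulate is then applied once. We also verify that the resulting formula satisfies all six postulates, so the operator exists as well as being unique.
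\end{abstract}

\section{Introduction}

An agent who receives evidence repeatedly has to decide what to believe now, and also how to react to the next piece of evidence. The AGM postulates~\citep{agm} address the first question, and those of \citet{dp} address the second. Both systems admit many operators. \citet{mlsz} proposed six postulates, (RA1)--(RA6), that leave no such freedom. In their framework the current state $G_1$, the evidence $G_2$ and the result $G_1\bullet G_2$ are \emph{belief algebras} over a finite set of worlds. Their main result (Theorem~5; we use the numbering of the extended version) states that the postulates determine $G_1\bullet G_2$, and that
\begin{equation}\label{eq:main}
G_1\bullet G_2=\Gen\bigl((G_1\cup G_2)\cap(\Com(G_1)\bullet\Com(G_2))\bigr).
\end{equation}
Here $\Gen$ closes a set of preferences under the rules of a belief algebra, and $\Com$ extends a belief algebra to one induced by a total preorder.

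\paragraph{Motivation}
The last step of the original proof is brief, but it has many prerequisites. These include several structural results quoted from \citet{mkl}, an auxiliary system of postulates for total preorders, a translation between the two settings, and a description of complete belief algebras by generators. It is natural to ask how much of this the theorem requires.

\paragraph{Contributions}
We prove the theorem as stated, for arbitrary belief algebras over a finite set of worlds, from two short lemmas. The simplification has two sources. First, we describe the levels of a belief algebra through the worlds that \emph{lose} comparisons. A single application of the axioms to these worlds yields the backbone, its uniqueness and the completion. Second, we read the revision of complete inputs directly off the postulates, so that the uniqueness proof never has to derive a preference from generators. The closing argument with (RA2), (RA5) and (RA6) is that of \citet{mlsz}. Their proof assumes that an operator satisfying the postulates is given, and we add a proof that there is one.

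\paragraph{Organization}
Section~2 reviews earlier work and Section~3 fixes the definitions. Section~4 proves the two lemmas. Section~5 treats complete inputs and Section~6 proves the theorem and its converse. Section~7 gives an example and compares the proofs, and Section~8 concludes.

\section{Related Work}

Belief algebras, backbones and completions are due to \citet{mkl}. The facts in our Lemma~\ref{lem:peel} are theirs, and we prove them here so that no part of the argument is left to a citation. Their recursion for the backbone, recalled by \citet[Section~7.1]{mlsz}, intersects all subsets that are preferred to their relative complements. It produces the same sets as ours.

Closely related orderings of events were studied by \citet{fh} and by \citet{dfp}. \citet{lehmann} relates such orderings to choice functions through the \emph{heavy} elements of a set, and our undefeated worlds are the counterpart of that notion. Ranking worlds by repeatedly removing those that violate no remaining constraint is the idea behind System~Z~\citep{pearl} and rational closure~\citep{lm}. We borrow these two ideas, but use none of the associated representation theorems.

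Revising one ordering by another lexicographically goes back to \citet{nayak}, and was axiomatized for total preorders by \citet{bkpp}. \citet{mlsz} showed that their postulates give this operation on complete inputs. Theirs is the only earlier proof of~\eqref{eq:main} that we know of.

\section{Preliminaries}

Throughout, $W$ is a finite nonempty set of worlds, such as the set of interpretations of a finite propositional language. We write $R_W$ for the set of ordered pairs of disjoint subsets of $W$.

\subsection{Belief Algebras}

\begin{definition}[\citealp{mkl}]
A \emph{belief algebra} is a set $G\subseteq R_W$ with the following properties, where $U\gg V$ stands for $(U,V)\in G$.
\begin{itemize}
\item[](A1) $U\gg\emptyset$ iff $U\neq\emptyset$.
\item[](A2) $U\gg V$ and $V\gg U$ never both hold.
\item[](A3) $U'\supseteq U\gg V\supseteq V'$ and $U'\cap V'=\emptyset$ imply $U'\gg V'$.
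\item[](A4) $U\gg V$, $U'\gg V'$ and $U\cup V=U'\cup V'$ imply $U\cap U'\gg V\cup V'$.
\end{itemize}
\end{definition}

For $\Omega\subseteq R_W$, let $\Gen(\Omega)$ be the least subset of $R_W$ that contains $\Omega$, contains $(U,\emptyset)$ for all $U\ne\emptyset$, and is closed under (A3) and (A4). The map $\Gen$ is monotone. For a belief algebra $G$,
\begin{equation}\label{eq:gen}
\Omega\subseteq G\quad\Longrightarrow\quad \Gen(\Omega)\text{ is a belief algebra contained in }G.
\end{equation}
Indeed, the inclusion holds by minimality, and (A2) and the ``only if'' half of (A1) pass to subsets.

\begin{definition}[\citealp{mkl}]
A \emph{backbone} of a belief algebra is a chain $U_1\gg\dots\gg U_n$ of sets, called \emph{levels}, such that:
\begin{itemize}
\item[](Ch1) the levels are nonempty and partition $W$;
\item[](Ch2) no two nonempty subsets of the same level are related by $\gg$.
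\end{itemize}
\end{definition}

\subsection{Complete Belief Algebras}

Let $\preceq$ be a total preorder on $W$, with strict part $\prec$ and indifference $\sim$. Put
\[
B(\preceq)=\{(U,V)\in R_W\mid \text{some }u\in U\text{ satisfies }u\prec v\text{ for all }v\in V\},
\]
and call such a world $u$ a \emph{witness} for $(U,V)$. Equivalently, a pair $(U,V)\in R_W$ lies in $B(\preceq)$ iff $U\cup V$ is nonempty and all its minimal worlds lie in $U$. The first description gives (A1) and (A3), and the second gives (A2) and (A4). So $B(\preceq)$ is a belief algebra. Belief algebras of this form are called \emph{complete}. Note that
\begin{equation}\label{eq:single}
(\{\omega\},\{\omega'\})\in B(\preceq)\iff\omega\prec\omega'.
\end{equation}

\section{Finding the Backbone from Undefeated Worlds}

Fix a belief algebra $G$. For $S\subseteq W$, call a world \emph{defeated in $S$} if it belongs to $V$ for some preference $U\gg V$ with $U\cup V\subseteq S$. Let $\mu(S)$ be the set of worlds of $S$ that are not defeated in $S$.

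\begin{lemma}\label{lem:mu}
Suppose $S\subseteq W$ is nonempty. Then $\mu(S)\gg S\setminus\mu(S)$, and $\mu(S)$ is nonempty.
\end{lemma}
\begin{proof}
Every preference $U\gg V$ with $U\cup V\subseteq S$ gives $S\setminus V\gg V$ by (A3), and there is at least one such preference, namely $S\gg\emptyset$. The finitely many pairs $(S\setminus V,V)$ all have union $S$, so (A4) combines them into $\mu(S)\gg S\setminus\mu(S)$. Then $\mu(S)\gg\emptyset$ by (A3), and $\mu(S)\ne\emptyset$ by (A1).
\end{proof}

We may therefore remove undefeated worlds until nothing is left:
\[
S_1=W,\qquad U_i=\mu(S_i),\qquad S_{i+1}=S_i\setminus U_i,
\]
stopping when $S_{n+1}=\emptyset$. Put $r_G(\omega)=i$ for $\omega\in U_i$, and let $\omega\preceq_G\omega'$ mean $r_G(\omega)\le r_G(\omega')$.

\begin{lemma}\label{lem:peel}
Suppose $G$ is a belief algebra. Then:
\begin{enumerate}
\item[(a)] $G\subseteq B(\preceq_G)$.
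\item[(b)] The sets $U_1,\dots,U_n$ form the unique backbone of $G$.
\item[(c)] If $G=B(\preceq)$, then $\preceq_G$ equals $\preceq$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U\gg V$. The set $U\cup V$ is nonempty by (A1), so it has a world $u$ of least rank $i=r_G(u)$. Then $U\cup V\subseteq S_i$, so every world of $V$ is defeated in $S_i$ and has rank greater than $i$. Hence $u$ lies in $U$ and is a witness.

(b) Lemma~\ref{lem:mu} gives (Ch1). It also gives $U_i\gg S_{i+1}$, so $U_i\gg U_j$ for all $j>i$ by (A3). Property (Ch2) follows from (a), since the worlds of $U_i$ have equal rank.

Now let $V_1\gg\dots\gg V_m$ be any backbone, and put $T_i=V_i\cup\dots\cup V_m$. For $j>i$, the preference $V_{j-1}\gg V_j$ defeats all of $V_j$ in $T_i$, so $\mu(T_i)\subseteq V_i$. By Lemma~\ref{lem:mu} and (A3), $\emptyset\ne\mu(T_i)\gg V_i\setminus\mu(T_i)$. Thus (Ch2) forces $V_i=\mu(T_i)$. Since $T_1=W$ and $T_{i+1}=T_i\setminus V_i$, the $V_i$ obey the recursion that defines the $U_i$.

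(c) In $B(\preceq)$ no minimal world of $S$ is defeated in $S$, while every other world of $S$ loses to a minimal one. So the recursion lists the indifference classes of $\preceq$ in order.
\end{proof}

Following \citet{mlsz}, we write $G\le G'$ when $G\subseteq G'$ and the two backbones agree, and we let $\Com(G)$ be the complete belief algebra with $G\le\Com(G)$. Lemma~\ref{lem:peel} shows that there is exactly one: by (b) and (c), the only complete belief algebra with the backbone of $G$ is $B(\preceq_G)$, and by (a) it contains $G$.

\section{Special Case: Complete Inputs}

A \emph{revision operator} $\bullet$ assigns a belief algebra $G_1\bullet G_2$ to each pair of belief algebras on $W$. The first four postulates of \citet{mlsz} are as follows.
\begin{itemize}
\item[](RA1) $G_2\subseteq G_1\bullet G_2$.
\item[](RA2) $G_1\bullet G_2=\Gen(\Omega)$ for some $\Omega\subseteq G_1\cup G_2$.
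\item[](RA3) If $G_1$ and $G_2$ are complete, so is $G_1\bullet G_2$.
\item[](RA4) If $G_1$ and $G_2$ are complete and $\omega,\omega'$ lie in the same level of $G_2$, then $(\{\omega\},\{\omega'\})$ belongs to $G_1\bullet G_2$ iff it belongs to $G_1$.
\end{itemize}

Given any belief algebras $G_1$ and $G_2$, write $\preceq_i$ for $\preceq_{G_i}$. Let $\preceq_*$ be the total preorder that compares the pairs $(r_{G_2}(\omega),r_{G_1}(\omega))$ in dictionary order, so that
\[
\omega\prec_*\omega'\iff \omega\prec_2\omega'\ \text{ or }\ (\omega\sim_2\omega'\text{ and }\omega\prec_1\omega').
\]
Put $K(G_1,G_2)=B(\preceq_*)$. This belief algebra depends only on the two backbones, and its definition involves no revision operator.

\begin{proposition}\label{prop:complete}
Suppose $\bullet$ satisfies (RA1), (RA3) and (RA4), and $G_1,G_2$ are belief algebras. Then $\Com(G_1)\bullet\Com(G_2)=K(G_1,G_2)$.
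\end{proposition}
\begin{proof}
The left side is $B(\preceq_1)\bullet B(\preceq_2)$, which by (RA3) equals $B(\preceq)$ for some total preorder $\preceq$. We read off $\prec$ using~\eqref{eq:single}. By (RA1), it agrees with $\prec_2$ on any two worlds that are not tied in $\preceq_2$. By (RA4), it agrees with $\prec_1$ on any two that are. So $\prec$ is $\prec_*$.
\end{proof}

\section{Revision with Arbitrary Belief Algebras}

The remaining two postulates connect arbitrary inputs with their completions.
\begin{itemize}
\item[](RA5) $G_1\le G_1'$ and $G_2\le G_2'$ imply $G_1\bullet G_2\subseteq G_1'\bullet G_2'$.
\item[](RA6) $\Omega\subseteq G_1\cup G_2$ and $G_1\bullet G_2\subseteq\Gen(\Omega)\subseteq\Com(G_1)\bullet\Com(G_2)$ imply $G_1\bullet G_2=\Gen(\Omega)$.
\end{itemize}

We can now prove the main theorem of \citet{mlsz}.

\begin{theorem}\label{thm:unique}
Suppose $\bullet$ satisfies (RA1)--(RA6), and $G_1,G_2$ are belief algebras on the finite set $W$. Then \eqref{eq:main} holds, and the result is uniquely determined as
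\begin{equation}\label{eq:explicit}
G_1\bullet G_2=\Gen\bigl((G_1\cup G_2)\cap K(G_1,G_2)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $K=\Com(G_1)\bullet\Com(G_2)$. By (RA2), $G_1\bullet G_2=\Gen(\Omega)$ with $\Omega\subseteq G_1\cup G_2$. Since $G_i\le\Com(G_i)$, (RA5) gives $\Omega\subseteq K$. Monotonicity of $\Gen$ and~\eqref{eq:gen} now yield
\[
G_1\bullet G_2\subseteq\Gen\bigl((G_1\cup G_2)\cap K\bigr)\subseteq K.
\]
By (RA6) the first inclusion is an equality, which is~\eqref{eq:main}. Proposition~\ref{prop:complete} turns it into~\eqref{eq:explicit}, whose right side does not depend on $\bullet$.
\end{proof}

This completes the proof of uniqueness. The converse below shows that the postulates can in fact be met.

\begin{theorem}\label{thm:exist}
Formula~\eqref{eq:explicit} defines a revision operator that satisfies (RA1)--(RA6). Hence, over the finite set $W$, exactly one revision operator satisfies these postulates.
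\end{theorem}
\begin{proof}
Define $\bullet$ by~\eqref{eq:explicit}, and write $K=K(G_1,G_2)$. By~\eqref{eq:gen}, $G_1\bullet G_2$ is a belief algebra contained in $K$. Postulate (RA2) holds by definition, and (RA1) holds because $G_2\subseteq B(\preceq_2)\subseteq K$. Postulate (RA5) holds because $K$ depends only on the backbones and $\Gen$ is monotone.

Suppose $G_1$ and $G_2$ are complete, so that $G_i=B(\preceq_i)$. Take $(U,V)\in K$ with witness $u$. Put $V_2=\{v\in V\mid u\prec_2 v\}$ and $V_1=V\setminus V_2$, so that $u\prec_1 v$ for all $v\in V_1$. The same world $u$ then witnesses
\[
(U\cup V_2,\,V_1)\in G_1\cap K\qquad\text{and}\qquad(U\cup V_1,\,V_2)\in G_2\cap K,
\]
and (A4) combines these two pairs into $(U,V)$. Hence $G_1\bullet G_2=K$ for complete inputs. This gives (RA3) and, by~\eqref{eq:single}, (RA4).

Completion preserves backbones, so for arbitrary inputs we now have $\Com(G_1)\bullet\Com(G_2)=K$. Any $\Omega$ as in (RA6) therefore lies in $(G_1\cup G_2)\cap K$. Thus $\Gen(\Omega)\subseteq G_1\bullet G_2$, and (RA6) follows.
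\end{proof}

\section{An Example and Discussion}

\subsection{Example}

Formula~\eqref{eq:explicit} is evaluated by ranking the worlds under each input, discarding the preferences that have no witness under $\preceq_*$, and closing the rest.

\begin{example}
Let $W=\{1,2,3,4\}$, and write sets as strings of digits. Take $G_1=\Gen(\{(12,3)\})$ and $G_2=\Gen(\{(34,12)\})$. The preferences of $G_1$ with a nonempty right side are $(12,3)$ and $(124,3)$. Only world $3$ is defeated in $W$, although no single world is preferred to it, and the backbone is $124\gg3$. Under $G_2$ the worlds defeated in $W$ are $1$ and $2$, and the backbone is $34\gg12$. Hence $4\prec_*3\prec_*1\sim_*2$. The preference $(12,3)$ is discarded, whereas $(124,3)$ is kept with witness $4$. By (A4) and (A3),
\[
G_1\bullet G_2=\Gen(\{(124,3),(34,12)\})=\Gen(\{(4,123)\}).
\]
\end{example}

\subsection{Discussion}

The proof differs from that of \citet{mlsz} in what precedes the closing argument. On the structural side, they quote four results from \citet{mkl} without proof (their Theorem~1 and Lemmas~4--6). Everything the theorem needs from these is proved above, in Section~3.2 and Lemmas~\ref{lem:mu} and~\ref{lem:peel}. Defining $\mu$ through defeat makes two steps immediate: a preference pushes its losing side to a later level, and the links of any competing backbone defeat all its later levels. As a result, we need no transitivity property of $\gg$, no supports of arbitrary sets, and no intersections of belief algebras.

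On the revision side, they first solve a problem for total preorders under separate postulates (their Theorem~3). They then lift the solution, express it by generators using the fact that a complete belief algebra is generated by its preferences between single worlds (their Corollary~1), and compare an arbitrary operator with it (their Theorem~4). Proposition~\ref{prop:complete} replaces this whole sequence. Postulate (RA3) already supplies a total preorder, and it only remains to identify it. Derivations from generators matter only for existence, and there a single use of (A4) suffices.

\section{Conclusion}

We gave a self-contained proof that (RA1)--(RA6) determine the revision of belief algebras over a finite set of worlds, and we checked that the operator so determined satisfies them. The structural input is that the undefeated worlds of a nonempty set are jointly preferred to the others. Given this, three postulates identify the lexicographic upper bound, and the other three say that the result is generated by the input preferences lying within it.

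\begin{thebibliography}{99}

\bibitem[Alchourr\'on et~al.(1985)]{agm}
C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson.
On the logic of theory change: Partial meet contraction and revision functions.
\emph{Journal of Symbolic Logic}, 50(2):510--530, 1985.

\bibitem[Benferhat et~al.(2000)]{bkpp}
S.~Benferhat, S.~Konieczny, O.~Papini, and R.~Pino~P\'erez.
Iterated revision by epistemic states: Axioms, semantics and syntax.
In \emph{Proceedings of ECAI}, 2000.

\bibitem[Darwiche and Pearl(1997)]{dp}
A.~Darwiche and J.~Pearl.
On the logic of iterated belief revision.
\emph{Artificial Intelligence}, 89:1--29, 1997.

\bibitem[Dubois et~al.(2004)]{dfp}
D.~Dubois, H.~Fargier, and H.~Prade.
Ordinal and probabilistic representations of acceptance.
\emph{Journal of Artificial Intelligence Research}, 22:23--56, 2004.

\bibitem[Friedman and Halpern(2001)]{fh}
N.~Friedman and J.~Y. Halpern.
Plausibility measures and default reasoning.
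\emph{Journal of the ACM}, 48(4):648--685, 2001.

\bibitem[Lehmann(2001)]{lehmann}
D.~Lehmann.
Nonmonotonic logics and semantics.
\emph{Journal of Logic and Computation}, 11(2):229--256, 2001. arXiv:cs/0202018.

\bibitem[Lehmann and Magidor(1992)]{lm}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
\emph{Artificial Intelligence}, 55:1--60, 1992.

\bibitem[Meng et~al.(2015)]{mkl}
H.~Meng, H.~Kou, and S.~Li.
Belief revision with general epistemic states.
In \emph{Proceedings of AAAI}, 2015.

\bibitem[Meng et~al.(2025)]{mlsz}
H.~Meng, Z.~Long, M.~Sioutis, and Z.~Zhou.
On definite iterated belief revision with belief algebras.
In \emph{Proceedings of IJCAI}, 2025. Extended version: arXiv:2505.06505.

\bibitem[Nayak(1994)]{nayak}
A.~C. Nayak.
Iterated belief change based on epistemic entrenchment.
\emph{Erkenntnis}, 41:353--390, 1994.

\bibitem[Pearl(1990)]{pearl}
J.~Pearl.
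System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning.
In \emph{Proceedings of TARK}, 1990.

\end{thebibliography}

\end{document}
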